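\documentclass[11pt,fleqn,leqno]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathtools,amsthm,amssymb,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\oxi}{\overline{\xi}}
\newcommand{\ochi}{\overline{\chi}}
\newcommand{\oK}[1]{\overline{K_{#1}}}
\DeclareMathOperator{\rk}{rank}
\DeclareMathOperator{\ran}{ran}

\title{Homogeneous and minimal points of the\\ quantum asymptotic spectrum of graphs,\\ and quantum Shannon capacity}
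\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study which points of the asymptotic spectrum of graphs are monotone under quantum cohomomorphisms. Li and Zuiddam (IEEE Trans.\ Inf.\ Theory, 2021) decided this for several specific points. We give a criterion for all \emph{homogeneous} points, those whose value doubles when each vertex is replaced by two non-adjacent copies. Such a point lies in the quantum asymptotic spectrum if and only if it is at most $\oxi_f$, the complement of the projective rank. We also prove that every spectral point dominates a homogeneous one. It follows, with no homogeneity assumption, that the minimal quantum points are exactly the minimal classical points below~$\oxi_f$, and that the quantum Shannon capacity is the minimum over all classical points below~$\oxi_f$. This capacity also equals the regularized projective packing number.

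We then show that the criterion is sharp: for every $s>1$ there is a homogeneous spectral point below $(\oxi_f)^s$ that is not quantum. We show that the fractional Haemers bound is quantum precisely in characteristic zero, and that $\oxi_f$ lies in the entanglement-assisted asymptotic spectrum, which answers a question of Li and Zuiddam. Finally, we determine in terms of the orthogonal rank the exponents with which a spectral point extends to non-commutative graphs.
\end{abstract}

\section{Introduction}
This paper is about the position of the \emph{quantum asymptotic spectrum of graphs} inside the classical one. Both come from zero-error communication. The Shannon capacity~\cite{Sha56} of a graph $G$ is
\[
\Theta(G)=\lim_{n\to\infty}\sqrt[n]{\alpha(G^{\boxtimes n})},
\]
with $\alpha$ the independence number and $\boxtimes$ the strong product. (Section~\ref{sec:prelim} contains the definitions.) Building on the work of Strassen~\cite{Str88}, Zuiddam~\cite{Zui19} proved that $\Theta$ is the pointwise minimum of the \emph{asymptotic spectrum of graphs} $\bX(\cG,\leq)$. The elements of this set, the \emph{spectral points}, are the graph parameters that are normalized, additive, multiplicative and monotone under cohomomorphisms. Among them are the Lov\'asz theta function $\vartheta$~\cite{Lov79}, the fractional Haemers bounds $\cH_f^\F$~\cite{Hae79,Bla13,BC19}, the complement of the projective rank $\oxi_f$~\cite{MR16,CMR14} and the fractional clique cover number $\ochi_f$. Vrana~\cite{Vra21} showed that there are uncountably many others.

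\subsubsection*{Quantum asymptotic spectra of graphs}
Li and Zuiddam~\cite{LZ21} obtained the corresponding dual characterizations of the quantum Shannon capacity $\Theta_q$ and the entanglement-assisted Shannon capacity $\Theta_*$. The spectra involved satisfy
\[
\bX(\cG,\leq_*)\subseteq\bX(\cG,\leq_q)\subseteq\bX(\cG,\leq).
\]
To use these characterizations one has to know which classical points belong to the smaller spectra. The main result of~\cite{LZ21} on this question is that
\begin{equation}\label{eq:LZ}
\vartheta,\ \cH_f^\R,\ \cH_f^\C,\ \oxi_f\in\bX(\cG,\leq_q)\qquad\text{and}\qquad \ochi_f,\ \cH_f^{\F_p}\notin\bX(\cG,\leq_q),
\end{equation}
where $p$ is an odd prime for which a Hadamard matrix of order $4p$ exists.

Later work has lengthened the list. Gao, Gribling and Li~\cite{GGL22} added the tracial rank and a tracial Haemers bound. Mghirbi and Douglas~\cite{MD26} found a continuum of points in $\bX(\cG,\leq_*)$. Li~\cite{Li26} found a point of $\bX(\cG,\leq_*)$ that can be smaller than $\vartheta$, and so refuted the conjecture $\Theta_*=\vartheta$. In each case monotonicity is derived from the formula that defines the parameter.

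\subsubsection*{Extensions to non-commutative graphs}
Vrana~\cite{Vra22} studied which spectral points extend to the unassisted asymptotic spectrum of non-commutative graphs. An extension has an \emph{exponent} $s\geq1$, defined by its value $2^s$ on the noiseless qubit channel. He showed that $\vartheta$, $\cH_f^\C$ and $\oxi_f$ extend with every exponent and that $\ochi_f$ does not extend at all. Our results explain why this list resembles~\eqref{eq:LZ}.

\subsubsection*{Overview of our results}
Let $G[d]$ be obtained from $G$ by replacing each vertex with $d$ pairwise non-adjacent copies. We call a graph parameter $f$ \emph{homogeneous} if $f(G[d])=d\,f(G)$ for all $G$ and $d$. This is a special case of multiplicativity under the lexicographic product, so all parameters in~\eqref{eq:LZ} are homogeneous~\cite[Section~4.4]{Vra21}. Our main results replace the list~\eqref{eq:LZ} by a criterion.
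\begin{itemize}
\item For every homogeneous $\phi\in\bX(\cG,\leq)$ we prove that
\[
\phi\in\bX(\cG,\leq_q)\quad\Longleftrightarrow\quad\phi(G)\leq\oxi_f(G)\text{ for all graphs }G.
\]
The same criterion decides $\leq_q$-monotonicity of every normalized, monotone, submultiplicative and homogeneous graph parameter (Theorem~\ref{thm:main}).
\item We prove that every spectral point dominates a homogeneous one (Theorem~\ref{thm:dominate}). Hence the minimal elements of $\bX(\cG,\leq_q)$ are exactly the minimal elements of $\bX(\cG,\leq)$ that lie below~$\oxi_f$ (Theorem~\ref{thm:minimal}).
\item We obtain a dual characterization of $\Theta_q$ in which quantum homomorphisms do not occur. For every graph $G$,
\[
\Theta_q(G)=\min\{\phi(G):\phi\in\bX(\cG,\leq),\ \phi\leq\oxi_f\}=\lim_{n\to\infty}\sqrt[n]{\alpha_p(G^{\boxtimes n})},
\]
where $\alpha_p$ is the projective packing number (Theorem~\ref{thm:capacity}).
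\end{itemize}
We complement these with the following results.
\begin{itemize}
\item For any field $\F$, we have $\cH_f^\F\in\bX(\cG,\leq_q)$ if and only if $\F$ has characteristic zero (Theorem~\ref{thm:haemers}).
\item We have $\oxi_f\in\bX(\cG,\leq_*)$ (Theorem~\ref{thm:ea}). This was left open in~\cite{LZ21} and in~\cite{MD26}.
\item For every $s>1$ we construct a homogeneous spectral point $\tau_s\leq(\oxi_f)^s$ outside $\bX(\cG,\leq_q)$ (Theorem~\ref{thm:sharp}).
\item A spectral point extends to non-commutative graphs with exponent $s\geq 1$ if and only if it is at most $\oxi^{\,s}$, where $\oxi$ is the complement of the orthogonal rank (Theorem~\ref{thm:exponent}). So a homogeneous point is quantum if and only if it extends with exponent~$1$.
\end{itemize}
The necessity of our criterion, and the formula with $\alpha_p$, rest on Lalonde's quantum colourings of real spheres~\cite{Lal26}. For sufficiency we convert a quantum cohomomorphism into a classical one by supplying an auxiliary graph of orthogonal rank $d$, whose cost is then recovered from the $d$ copies of each vertex.

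We do not claim the criterion for points that are not homogeneous. For those we prove only Remark~\ref{rem:fractional} and the necessary condition in Lemma~\ref{lem:necessary}. We give no criterion for $\bX(\cG,\leq_*)$.

\subsubsection*{Organization of this paper}
Section~\ref{sec:prelim} fixes notation and collects the results that we use. Section~\ref{sec:quantum} proves the criterion and applies it to minimal points and to the quantum Shannon capacity. Section~\ref{sec:nc} treats sharpness and non-commutative graphs. One estimate is deferred to Appendix~\ref{app}.

\section{Preliminaries}\label{sec:prelim}
\subsection{Graphs, products and preorders}
Graphs are finite and simple, and $\cG$ is the set of their isomorphism classes. We write $g\simeq g'$ if the vertices $g$ and $g'$ are equal or adjacent. The complement of $G$ is $\overline G$, so that $\oK n$ is the edgeless graph on $[n]=\{1,\dots,n\}$. The disjoint union is denoted by $\sqcup$. The strong product $G\boxtimes H$ and the lexicographic product $G\circ H$ both have vertex set $V(G)\times V(H)$, and
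\begin{gather*}
(g,h)\not\simeq(g',h')\text{ in }G\boxtimes H\iff g\not\simeq g'\text{ or }h\not\simeq h',\\
(g,h)\not\simeq(g',h')\text{ in }G\circ H\iff g\not\simeq g'\text{ or }(g=g'\text{ and }h\not\simeq h').
\end{gather*}
For $d\geq1$ we set $G[d]=G\circ\oK d$. We use three preorders on $\cG$.
\begin{itemize}
\item $G\leq H$ if there is a \emph{cohomomorphism} from $G$ to $H$, that is, a map $\pi:V(G)\to V(H)$ such that $g\not\simeq g'$ implies $\pi(g)\not\simeq\pi(g')$.
\item $G\leq_qH$ if for some $d\geq1$ there are orthogonal projectors $E_g^h$ on $\C^d$ such that $\sum_hE_g^h=I$ for all $g$, and $E_g^hE_{g'}^{h'}=0$ whenever $g\not\simeq g'$ and $h\simeq h'$~\cite{MR16}.
\item $G\leq_*H$ if there are positive semidefinite matrices $\rho_g^h$ and a positive definite matrix $\rho$ such that $\sum_h\rho_g^h=\rho$ for all $g$, and $\rho_g^h\rho_{g'}^{h'}=0$ whenever $g\not\simeq g'$ and $h\simeq h'$~\cite{CMR14}.
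\end{itemize}
Each of these relations implies the next. The obvious vertex maps show that $G\leq H$ implies $G[d]\leq H[d]$, that $G[d][e]\cong G[de]$, and that
\begin{equation}\label{eq:blowup}
G\circ H\leq G\boxtimes H,\qquad G[d+e]\leq G[d]\sqcup G[e],\qquad (G\boxtimes H)[de]\leq G[d]\boxtimes H[e].
\end{equation}
The numbers $\alpha(G)$, $\alpha_q(G)$ and $\alpha_*(G)$ are the largest $n$ for which $\oK n$ is below $G$ in the three preorders. Their regularizations under $\boxtimes$ are $\Theta(G)\leq\Theta_q(G)\leq\Theta_*(G)$. The quantum clique cover number $\ochi_q(G)$ is the least $n$ with $G\leq_q\oK n$.

\subsection{Graph parameters}
A graph parameter is a map $f:\cG\to\R_{\geq0}$ that vanishes on the graph $K_0$ without vertices. Inequalities between parameters, and the word \emph{minimal}, refer to the pointwise order.

\begin{definition}
A graph parameter $f$ is \emph{normalized} if $f(K_1)=1$, \emph{monotone} if $G\leq H$ implies $f(G)\leq f(H)$, \emph{submultiplicative} if $f(G\boxtimes H)\leq f(G)f(H)$ for all $G,H$, and \emph{homogeneous} if $f(G[d])=d\,f(G)$ for all $G$ and $d$.
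\end{definition}

\subsubsection*{Orthogonal rank, projective rank and theta function}
An \emph{orthonormal representation} of $G$ is a family of unit vectors $(u_g)$ with $u_g\perp u_{g'}$ whenever $g\not\simeq g'$. Let $\oxi(G)$ be the least $d$ for which one exists in $\C^d$. For a finite family $u=(u_i)$ of unit vectors in~$\C^d$, let $\Gamma(u)$ be the graph on the index set in which $i\not\simeq j$ if and only if $u_i\perp u_j$. Then $\oxi(\Gamma(u))\leq d$.

Let $\oxi_f(G)$ be the infimum of $d/r$ over all families of $r$-dimensional subspaces $W_g\subseteq\C^d$ with $W_g\perp W_{g'}$ whenever $g\not\simeq g'$. Let $\vartheta(G)$ be the minimum of $\max_g\langle c,u_g\rangle^{-2}$ over real orthonormal representations and unit vectors $c$. It is known that $\Theta_*\leq\vartheta\leq\oxi_f\leq\oxi$, see~\cite{LZ21}.

\subsubsection*{Projective packing number}
The projective packing number $\alpha_p(G)$~\cite{Rob13} is the supremum of $\frac1d\sum_g\rk P_g$ over all $d$ and all families of orthogonal projectors $P_g$ on $\C^d$ with $P_gP_{g'}=0$ for adjacent $g,g'$.

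\subsubsection*{Fractional Haemers bound}
A \emph{$d$-representation} of $G$ over a field $\F$ is a matrix $M$ with $d\times d$ blocks $M_{g,g'}$ such that $M_{g,g}=I_d$, and $M_{g,g'}=0$ whenever $g\not\simeq g'$. The number $\cH_f^\F(G)$ is the infimum of $\rk(M)/d$ over all such $d$ and~$M$.

\subsection{Asymptotic spectra}
Under $\sqcup$ and $\boxtimes$ the set $\cG$ is a commutative semiring, in which the natural number $n$ is $\oK n$. A preorder $\preccurlyeq$ on $\cG$ is a \emph{Strassen preorder} if it induces the usual order on $\N$, is preserved by adding or multiplying by a graph, and for all $G$ and all $H\neq K_0$ there is an $n$ with $G\preccurlyeq\oK n\boxtimes H$. Its \emph{asymptotic spectrum} $\bX(\cG,\preccurlyeq)$ consists of the $\preccurlyeq$-monotone semiring homomorphisms $\cG\to\R_{\geq0}$. By a spectral point we mean an element of $\bX(\cG,\leq)$. Every spectral point is at least $\alpha$.

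\begin{theorem}[\cite{Str88}]\label{thm:strassen}
The asymptotic spectrum of a Strassen preorder is nonempty.
\end{theorem}

\begin{theorem}[\cite{Zui19,LZ21}]\label{thm:dual}
The preorders $\leq$, $\leq_q$ and $\leq_*$ are Strassen preorders. For every graph $G$ we have $\Theta_q(G)=\min\{\phi(G):\phi\in\bX(\cG,\leq_q)\}$.
\end{theorem}

\begin{remark}
A spectral point $\phi$ is homogeneous as soon as $\phi(G[2])=2\phi(G)$ for all $G$. Indeed, $\phi(G[d])\leq d\,\phi(G)$ by~\eqref{eq:blowup}, and for $2^k>d$ we get $2^k\phi(G)=\phi(G[2^k])\leq\phi(G[d])+(2^k-d)\phi(G)$.
\end{remark}

\subsection{Quantum colourings of real spheres}
The following lemma is a special case of a theorem of Lalonde, which covers every $m$ that is the order of a Hadamard matrix. The cases $m\leq8$ go back to~\cite{CMN07}. We include a short proof.

\begin{lemma}[{\cite[Theorem~1.7]{Lal26}}]\label{lem:lalonde}
Let $m$ be a power of two. If $G$ has an orthonormal representation in~$\R^m$, then $G\leq_q\oK m$.
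\end{lemma}
\begin{proof}
Let $(\sigma_{ki})$ be a Hadamard matrix of order $m$, and let $\gamma_1,\dots,\gamma_m$ be pairwise anticommuting Hermitian unitaries on some $\C^D$. For a unit vector $u\in\R^m$ set $U_k(u)=\sum_i\sigma_{ki}u_i\gamma_i$. This is a Hermitian unitary. Since the columns of $\sigma$ are orthogonal, $\sum_kU_k(u)U_k(v)=m\langle u,v\rangle I$. For $a\in[m]$ define $W_u^a:\C^D\to\C^m\otimes\C^D$ by $W_u^a=m^{-1/2}\sum_k\sigma_{ka}\,e_k\otimes U_k(u)$. Then
\[
(W_u^a)^\dagger W_u^b=\delta_{ab}I\qquad\text{and}\qquad(W_u^a)^\dagger W_v^a=\langle u,v\rangle I.
\]
So the matrices $E_u^a=W_u^a(W_u^a)^\dagger$, for $a\in[m]$, are pairwise orthogonal projectors of rank $D$, and they sum to the identity. Moreover $E_u^aE_v^a=0$ when $u\perp v$. Apply this to the vectors of the representation.
\end{proof}

\section{Characterization of homogeneous and minimal quantum points and of quantum Shannon capacity}\label{sec:quantum}
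We begin with the criterion for homogeneous parameters. We then show that homogeneity comes for free when minimizing over the spectrum, and finally return to the parameters in~\eqref{eq:LZ}.

\subsection{Homogeneous points}
The first step turns a quantum cohomomorphism into a classical one.

\begin{lemma}\label{lem:key}
Suppose that $G\leq_qH$ by means of projectors on $\C^d$. Then there is a graph $\Gamma$ with $\oxi(\Gamma)\leq d$ and $G[d]\leq H\boxtimes\Gamma$.
\end{lemma}
\begin{proof}
For fixed $g$ the projectors $E_g^h$ sum to $I$, so their ranges form an orthogonal decomposition of~$\C^d$. Choose an orthonormal basis $u_{g,1},\dots,u_{g,d}$ of $\C^d$ and vertices $h(g,a)$ with $u_{g,a}\in\ran E_g^{h(g,a)}$. Let $\Gamma=\Gamma(u)$, a graph on $V(G)\times[d]$. We claim that
\[
(g,a)\mapsto\bigl(h(g,a),(g,a)\bigr)
\]
is a cohomomorphism from $G[d]$ to $H\boxtimes\Gamma$. Let $(g,a)\not\simeq(g',a')$ in $G[d]$. If $g=g'$, then $a\neq a'$ and so $u_{g,a}\perp u_{g',a'}$. Otherwise $g\not\simeq g'$. In that case either $h(g,a)\not\simeq h(g',a')$, or $E_g^{h(g,a)}E_{g'}^{h(g',a')}=0$ and again $u_{g,a}\perp u_{g',a'}$. Thus the two images are always distinct and non-adjacent.
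\end{proof}

\begin{theorem}\label{thm:main}
Let $f$ be a normalized, monotone, submultiplicative and homogeneous graph parameter. The following are equivalent:
\begin{enumerate}[label=\upshape(\roman*)]
\item $G\leq_qH$ implies $f(G)\leq f(H)$, for all graphs $G,H$
\item $f\leq\ochi_q$
\item $f\leq\oxi_f$
\item $f\leq\oxi$.
\end{enumerate}
In particular, a homogeneous $\phi\in\bX(\cG,\leq)$ belongs to $\bX(\cG,\leq_q)$ if and only if $\phi\leq\oxi_f$.
\end{theorem}
\begin{proof}
(i)$\Rightarrow$(ii) This holds because $f(\oK n)=f(K_1[n])=n$.

(ii)$\Rightarrow$(iii) Let $W_g\subseteq\C^d$ be $r$-dimensional subspaces as in the definition of $\oxi_f(G)$. Regard them as $2r$-dimensional subspaces of $\R^{2d}$, which preserves orthogonality. Let $m\geq2d$ be a power of two and let $j=\lfloor m/(2d)\rfloor$. Orthonormal bases of the spaces $W_g^{\oplus j}\subseteq\R^{2dj}\subseteq\R^m$ together form an orthonormal representation of $G[2rj]$. By homogeneity, (ii) and Lemma~\ref{lem:lalonde},
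\[
2rj\,f(G)=f(G[2rj])\leq\ochi_q(G[2rj])\leq m.
\]
Letting $m\to\infty$ gives $f(G)\leq d/r$.

(iii)$\Rightarrow$(iv) This follows from $\oxi_f\leq\oxi$.

(iv)$\Rightarrow$(i) Let $G\leq_qH$ and take $d$ and $\Gamma$ from Lemma~\ref{lem:key}. Then
\[
d\,f(G)=f(G[d])\leq f(H\boxtimes\Gamma)\leq f(H)f(\Gamma)\leq f(H)\,\oxi(\Gamma)\leq d\,f(H).\qedhere
\]
\end{proof}

The parameters $\vartheta$, $\cH_f^\R$, $\cH_f^\C$ and $\oxi_f$ are homogeneous and at most $\oxi_f$, so the four memberships in~\eqref{eq:LZ} are instances of Theorem~\ref{thm:main}.

\begin{remark}\label{rem:fractional}
For an arbitrary spectral point $\phi$, set $\phi^\circ(G)=\lim_{d}\phi(G[d])/d$. The limit exists by~\eqref{eq:blowup} and Fekete's lemma. By~\eqref{eq:blowup} and the two facts stated just before it, $\phi^\circ$ is normalized, monotone, submultiplicative and homogeneous. Hence $\phi^\circ$ is $\leq_q$-monotone if and only if $\phi^\circ\leq\oxi_f$.
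\end{remark}

For spectral points, the implication from (i) to (iv) does not need homogeneity.

\begin{lemma}\label{lem:necessary}
Every $\phi\in\bX(\cG,\leq_q)$ satisfies $\phi\leq\oxi$.
\end{lemma}
\begin{proof}
Let $d=\oxi(G)\geq1$. Tensor products give an orthonormal representation of $G^{\boxtimes n}$ in $\C^{d^n}$, and so in $\R^m$ for a power of two $m\leq4d^n$. Lemma~\ref{lem:lalonde} yields $\phi(G)^n\leq4d^n$ for all $n$.
\end{proof}

\subsection{Minimal points}
\begin{theorem}\label{thm:dominate}
For every $\phi\in\bX(\cG,\leq)$ there is a homogeneous $\psi\in\bX(\cG,\leq)$ with $\psi\leq\phi$.
\end{theorem}
\begin{proof}
We build a Strassen preorder all of whose spectral points have the required properties. In this proof we write $G+H$, $GH$ and $n$ for $G\sqcup H$, $G\boxtimes H$ and $\oK n$. Define
\[
\lambda(G)=\sup_{Z\neq K_0}\frac{\alpha(GZ)}{\phi(Z)}.
\]
Since $\alpha\leq\phi$, we have $\alpha\leq\lambda\leq\phi$. In particular $\lambda(n)=n$. Since $\alpha$ is monotone and additive, $\lambda$ is monotone and subadditive, and $\lambda(nG)=n\lambda(G)$.

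Write $G\sqsubseteq H$ if $\lambda(CG)\leq\lambda(CH)$ for all graphs $C$. This relation has the following properties.
\begin{enumerate}[label=(\alph*)]
\item If $G\leq H$, then $G\sqsubseteq H$. This is the monotonicity of $\lambda$.
\item If $m,n\geq1$ and $m\,\phi(G)\leq n$, then $mG\sqsubseteq n$. Indeed, $\alpha(CGZ)\leq\lambda(C)\phi(G)\phi(Z)$ for all $Z$. So $\lambda(mCG)\leq m\,\phi(G)\lambda(C)\leq\lambda(nC)$.
\item We have $dG\sqsubseteq G[d]$. Indeed, if $J$ is independent in $GY$, then $\{((g,a),y):(g,y)\in J,\ a\in[d]\}$ is independent in $G[d]\,Y$. So $\alpha(dGY)\leq\alpha(G[d]\,Y)$, and we take $Y=CZ$.
\end{enumerate}
It remains to make the relation compatible with addition. Let $\Lambda(G)=\limsup_N\lambda(G^N)^{1/N}$ and define
\[
G\preccurlyeq H\quad\iff\quad\Lambda(A+CG)\leq\Lambda(A+CH)\text{ for all graphs }A,C.
\]
This is a preorder. Replacing $A$ by $A+CK$, or $C$ by $CK$, shows that $G\preccurlyeq H$ implies $G+K\preccurlyeq H+K$ and $GK\preccurlyeq HK$.

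We claim that $G\sqsubseteq H$ implies $G\preccurlyeq H$. Replacing one factor at a time gives $\lambda(BG^j)\leq\lambda(BH^j)$ for all $B$ and $j$. By subadditivity and monotonicity of $\lambda$,
\begin{align*}
\lambda\bigl((A+CG)^N\bigr)&\leq\sum_{j=0}^N\lambda\Bigl(\tbinom NjA^{N-j}C^jG^j\Bigr)\\
&\leq\sum_{j=0}^N\lambda\Bigl(\tbinom NjA^{N-j}C^jH^j\Bigr)\leq(N+1)\,\lambda\bigl((A+CH)^N\bigr).
\end{align*}
Taking $N$-th roots proves the claim.

By (a), the preorder $\preccurlyeq$ contains the Strassen preorder $\leq$. If $m\preccurlyeq n$ for $m,n\in\N$, then $m=\Lambda(m)\leq\Lambda(n)=n$. So $\preccurlyeq$ is a Strassen preorder, and Theorem~\ref{thm:strassen} provides some $\psi\in\bX(\cG,\preccurlyeq)\subseteq\bX(\cG,\leq)$. By (b), $\psi(G)\leq n/m$ for every positive rational $n/m\geq\phi(G)$, so $\psi\leq\phi$. By (c), $d\,\psi(G)\leq\psi(G[d])$, and the reverse inequality follows from~\eqref{eq:blowup}.
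\end{proof}

\begin{corollary}\label{cor:below}
If $\phi\in\bX(\cG,\leq)$ and $\phi\leq\oxi$, then there is a $\psi\in\bX(\cG,\leq_q)$ with $\psi\leq\phi$ and $\psi\leq\oxi_f$.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to the point $\psi$ of Theorem~\ref{thm:dominate}.
\end{proof}

\begin{theorem}\label{thm:minimal}
The minimal elements of $\bX(\cG,\leq_q)$ are exactly the minimal elements $\phi$ of $\bX(\cG,\leq)$ that satisfy $\phi\leq\oxi_f$.
\end{theorem}
\begin{proof}
Let $\phi$ be minimal in $\bX(\cG,\leq)$ with $\phi\leq\oxi_f$. The point $\psi$ of Corollary~\ref{cor:below} must equal $\phi$. So $\phi$ belongs to $\bX(\cG,\leq_q)$, and it is minimal there.

Conversely, let $\phi$ be minimal in $\bX(\cG,\leq_q)$, and let $\phi'\leq\phi$ be any spectral point. By Lemma~\ref{lem:necessary} we have $\phi'\leq\oxi$. Corollary~\ref{cor:below} gives $\psi\in\bX(\cG,\leq_q)$ with $\psi\leq\phi'\leq\phi$ and $\psi\leq\oxi_f$. Minimality forces $\psi=\phi'=\phi$. Thus $\phi$ is minimal in $\bX(\cG,\leq)$ and $\phi\leq\oxi_f$.
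\end{proof}

\subsection{Quantum Shannon capacity}
\begin{theorem}\label{thm:capacity}
Let $G$ be a graph. Then
\[
\Theta_q(G)=\min\{\phi(G):\phi\in\bX(\cG,\leq),\ \phi\leq\oxi_f\}.
\]
Moreover, $\alpha_p(G)\leq\Theta_q(G)$ and
\[
\Theta_q(G)=\lim_{n\to\infty}\sqrt[n]{\alpha_p(G^{\boxtimes n})}=\sup_{n\geq1,\ Z\neq K_0}\sqrt[n]{\alpha(G^{\boxtimes n}\boxtimes Z)/\oxi(Z)}.
\]
\end{theorem}
\begin{proof}
By Corollary~\ref{cor:below} and Theorem~\ref{thm:dual}, every spectral point $\phi\leq\oxi_f$ satisfies $\phi(G)\geq\Theta_q(G)$. Now take $\phi\in\bX(\cG,\leq_q)$ with $\phi(G)=\Theta_q(G)$. Lemma~\ref{lem:necessary} and Corollary~\ref{cor:below} give a spectral point $\psi\leq\oxi_f$ with $\psi(G)\leq\Theta_q(G)$. This proves the first formula.

The remaining statements follow by applying the chain
\begin{equation}\label{eq:chain}
\alpha_q(G)\leq\alpha_p(G)\leq\sup_{Z\neq K_0}\alpha(G\boxtimes Z)/\oxi(Z)\leq\Theta_q(G)
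\end{equation}
to $G^{\boxtimes n}$ and using $\Theta_q(G^{\boxtimes n})=\Theta_q(G)^n$.

The first inequality of~\eqref{eq:chain} is known~\cite{Rob13}: if projectors $E_i^g$ witness $\oK k\leq_qG$, then the projectors $P_g=\sum_iE_i^g$ form a projective packing of value $k$. For the second, take a nonzero projective packing $(P_g)$ on $\C^d$, choose an orthonormal basis $(u_{g,a})_a$ of each $\ran P_g$, and let $Z=\Gamma(u)$. If $(g,a)\neq(g',a')$ and $g\simeq g'$, then $u_{g,a}\perp u_{g',a'}$. So the vertices $(g,(g,a))$ form an independent set of size $\sum_g\rk P_g$ in $G\boxtimes Z$, while $\oxi(Z)\leq d$. For the third, Lemma~\ref{lem:necessary} gives $\alpha(G\boxtimes Z)\leq\phi(G)\phi(Z)\leq\phi(G)\,\oxi(Z)$ for all $\phi\in\bX(\cG,\leq_q)$, and we minimize over~$\phi$.
\end{proof}

\begin{corollary}\label{cor:ratio}
For every graph $G\neq K_0$ we have $\Theta_q(G)\geq|V(G)|/\oxi_f(\overline G)$. If $G$ is vertex-transitive and $\vartheta(\overline G)=\oxi_f(\overline G)$, then $\Theta_q(G)=\Theta_*(G)=\vartheta(G)$.
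\end{corollary}
\begin{proof}
Subspaces as in the definition of $\oxi_f(\overline G)$ form a projective packing of $G$ of value $|V(G)|\,r/d$. For vertex-transitive $G$ we have $\vartheta(G)\vartheta(\overline G)=|V(G)|$~\cite{Lov79}, so under the second hypothesis the lower bound equals $\vartheta(G)$.
\end{proof}

\subsection{Fractional Haemers bounds and projective rank}
We now complete~\eqref{eq:LZ} for all fields. The graphs below are those of Frankl and Wilson~\cite{FW81}. The strategy of playing a rank bound over $\F_p$ against an orthonormal representation is taken from~\cite{LMM12,BBG13,BBL15}.

\begin{theorem}\label{thm:haemers}
Let $\F$ be a field. Then $\cH_f^\F\in\bX(\cG,\leq_q)$ if and only if $\F$ has characteristic zero. In positive characteristic there is a graph $G$ with $\cH_f^\F(G)<\Theta_q(G)$, and $\cH_f^\F$ is not bounded by any power of~$\oxi$.
\end{theorem}
\begin{proof}
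We first recall why $\cH_f^\F=\cH_f^{\F_0}$, where $\F_0$ is the prime field of $\F$. Clearly $\cH_f^\F\leq\cH_f^{\F_0}$. A $d$-representation of rank $r$ over $\F$ is a product $AB$ with inner dimension $r$, and the conditions on $A$ and $B$ are polynomial equations over $\F_0$. By the Nullstellensatz they have a solution in an extension of $\F_0$ of some finite degree $e$. Writing the elements of this extension as $e\times e$ matrices over $\F_0$ gives a $de$-representation of rank at most $re$. So in characteristic zero $\cH_f^\F=\cH_f^\C\in\bX(\cG,\leq_q)$.

Let $\F$ have characteristic $p>0$ and let $t$ be a power of $p$. Let $G$ be the graph on the $(2t-1)$-subsets of $[4t]$ in which $A$ and $B$ are adjacent if $|A\cap B|=t-1$. By Lucas' theorem, $\binom{x}{t-1}$ is $1$ modulo $p$ if $x\equiv-1\pmod t$, and $0$ modulo $p$ otherwise. Hence $M_{A,B}=\binom{|A\cap B|}{t-1}$ defines a $1$-representation of $G$ over $\F$. We have $M=NN^T$, where $N$ is the inclusion matrix of $(2t-1)$-sets versus $(t-1)$-sets. Therefore
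\[
\cH_f^\F(G)\leq\tbinom{4t}{t-1}\leq(256/27)^t,\qquad\text{whereas}\qquad|V(G)|=\tbinom{4t}{2t-1}=16^{t-o(t)}.
\]
Adjacent sets have a symmetric difference of size $2t$, so their $\pm1$ indicator vectors are orthogonal. Thus $\oxi(\overline G)\leq4t$. Corollary~\ref{cor:ratio} gives $\Theta_q(G)\geq16^{t-o(t)}$, which exceeds $\cH_f^\F(G)$ for large $t$. So $\cH_f^\F\notin\bX(\cG,\leq_q)$. Finally, the diagonal of $G\boxtimes\overline G$ is independent, so $\cH_f^\F(\overline G)\geq|V(G)|/\cH_f^\F(G)$. This grows exponentially in $t$, and so faster than any power of $\oxi(\overline G)$.
\end{proof}

The parameter $\oxi_f$ that appears in our criterion is monotone even under $\leq_*$.

\begin{theorem}\label{thm:ea}
We have $\oxi_f\in\bX(\cG,\leq_*)$. It is the largest homogeneous element of both $\bX(\cG,\leq_*)$ and $\bX(\cG,\leq_q)$.
\end{theorem}
\begin{proof}
Since $\oxi_f$ is a homogeneous spectral point, by Theorem~\ref{thm:main} it suffices to prove $\leq_*$-monotonicity. Let $D\times D$ matrices $\rho$ and $\rho_g^h$ witness $G\leq_*H$. Let $W_h\subseteq\C^d$ be $r$-dimensional subspaces with $W_h\perp W_{h'}$ for $h\not\simeq h'$. Set
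\[
U_g=\sum_{h\in V(H)}(\ran\rho_g^h)\otimes W_h\subseteq\C^D\otimes\C^d.
\]
If $g\not\simeq g'$, then for all $h,h'$ we have $W_h\perp W_{h'}$ or $\ran\rho_g^h\perp\ran\rho_{g'}^{h'}$. So $U_g\perp U_{g'}$.

Fix $g$. As $\rho$ is invertible, the ranges of the $\rho_g^h$ span $\C^D$. So there are a basis $x_1,\dots,x_D$ of $\C^D$ and vertices $h_i$ with $x_i\in\ran\rho_g^{h_i}$. The subspaces $x_i\otimes W_{h_i}$ of $U_g$ are linearly independent, whence $\dim U_g\geq Dr$. Passing to subspaces of dimension exactly $Dr$ gives $\oxi_f(G)\leq Dd/(Dr)=d/r$.
\end{proof}

\section{Sharpness of the criterion and extensions to non-commutative graphs}\label{sec:nc}
The spectral points excluded by~\eqref{eq:LZ} and Theorem~\ref{thm:haemers} can be exponentially larger than $\oxi$. One may therefore wonder whether a polynomial bound in $\oxi_f$ already makes a homogeneous point quantum. In this section we show that no exponent above $1$ suffices, and we relate these exponents to non-commutative graphs.

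\subsection{A family of spectral points}
By a \emph{projector representation} of $G$ we mean a family of orthogonal projectors $P_g$, possibly zero, on a finite-dimensional real inner product space, with $P_gP_{g'}=0$ whenever $g\not\simeq g'$.

\begin{definition}
Let $s\geq1$. A weight $w:V(G)\to\R_{\geq0}$ is \emph{feasible} for $G$ if
\begin{equation}\label{eq:feasible}
\sum_{g\in V(G)}w(g)\,\|P_gc\|^{2s}\leq\|c\|^{2s}
\end{equation}
for every projector representation $(P_g)$ and every vector $c$. Let $\tau_s(G)$ be the maximum of $\sum_gw(g)$ over the feasible weights.
\end{definition}

The maximum exists, as the feasible weights form a closed subset of $[0,1]^{V(G)}$ that contains $0$. Let $Q$ project onto the sum of the ranges of the $P_g$. Since $P_gc=P_gQc$, a feasible weight also satisfies~\eqref{eq:feasible} with $\|Qc\|^{2s}$ on the right-hand side. Passing to such sums of ranges is a standard way to prove multiplicativity, see for example~\cite{CMR14,BC19,Fri21}.

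\begin{lemma}\label{lem:tau}
For $s\geq1$ and graphs $G,H\neq K_0$, we have
\begin{enumerate}[label=\upshape(\roman*)]
\item $\tau_s(K_1)=1$ and $\tau_s(G)\leq\vartheta(G)^s$
\item if $G\leq H$, then $\tau_s(G)\leq\tau_s(H)$
\item $\tau_s(G\sqcup H)=\tau_s(G)+\tau_s(H)$
\item $\tau_s(G\circ H)=\tau_s(G\boxtimes H)=\tau_s(G)\tau_s(H)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The first claim is immediate. For the second, insert into~\eqref{eq:feasible} the projectors $u_gu_g^T$ and the unit vector $c$ that attain $\vartheta(G)$.

(ii) Let $\pi$ be a cohomomorphism. If $(P_h)$ represents $H$, then $(P_{\pi(g)})$ represents $G$. So if $w$ is feasible for $G$, then $h\mapsto\sum_{g\in\pi^{-1}(h)}w(g)$ is feasible for $H$.

(iii) A feasible weight for $G\sqcup H$ restricts to feasible weights for $G$ and $H$, because representations can be extended by zero. Conversely, combine feasible weights for $G$ and $H$. Given a representation of $G\sqcup H$, let $Q_G$ and $Q_H$ project onto the sums of the ranges in the two parts. Then $Q_GQ_H=0$, and the left-hand side of~\eqref{eq:feasible} is at most $\|Q_Gc\|^{2s}+\|Q_Hc\|^{2s}\leq\|c\|^{2s}$, as $s\geq1$.

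(iv) Let $w$ and $w'$ be feasible for $G$ and $H$, and let $(P_{g,h})$ represent $G\circ H$. Let $Q_g$ project onto $\sum_h\ran P_{g,h}$. Then $(Q_g)$ represents $G$, and $(P_{g,h})_h$ represents $H$ for each $g$. Hence
\[
\sum_{g,h}w(g)w'(h)\|P_{g,h}c\|^{2s}\leq\sum_gw(g)\|Q_gc\|^{2s}\leq\|c\|^{2s}.
\]
With (ii) and~\eqref{eq:blowup} this gives $\tau_s(G)\tau_s(H)\leq\tau_s(G\circ H)\leq\tau_s(G\boxtimes H)$.

Now let $w$ be feasible for $G\boxtimes H$. Fix a representation $(P'_h)$ of $H$ and a unit vector $c'$. Tensor products of representations of $G$ and $H$ represent $G\boxtimes H$, so $g\mapsto\sum_hw(g,h)\|P_h'c'\|^{2s}$ is feasible for~$G$. Its total weight is thus at most $\tau_s(G)$. As this holds for all $(P'_h)$ and $c'$, the weight $h\mapsto\sum_gw(g,h)/\tau_s(G)$ is feasible for $H$. So $\sum_{g,h}w(g,h)\leq\tau_s(G)\tau_s(H)$.
\end{proof}

For $n$ divisible by $4$, let $\Omega_n$ be the Hadamard graph. Its vertex set is $\{\pm1\}^n$ and its edges join orthogonal vectors, so that $\oxi(\overline{\Omega_n})\leq n$.

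\begin{lemma}\label{lem:hadamard}
Let $s\geq1$ and $0<\epsilon<1$. There is a constant $b>0$ such that $\tau_s(\overline{\Omega_n})\geq b\,n^{s(1-\epsilon)}$ for all sufficiently large multiples $n$ of $4$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{theorem}\label{thm:sharp}
For every $s\geq1$, the parameter $\tau_s$ is a homogeneous element of $\bX(\cG,\leq)$ with $\tau_s\leq(\oxi_f)^s$. The inequality $\tau_s\leq\oxi^{\,s'}$ fails for every $0<s'<s$. In particular, $\tau_s\notin\bX(\cG,\leq_q)$ for $s>1$.
\end{theorem}
\begin{proof}
The first statement follows from Lemma~\ref{lem:tau} and $\vartheta\leq\oxi_f$. The second follows from Lemma~\ref{lem:hadamard} with $s(1-\epsilon)>s'$. The third then follows from Lemma~\ref{lem:necessary}.
\end{proof}

\subsection{Exponents of extensions}
A non-commutative graph is a subspace of square complex matrices that contains the identity and is closed under $\dagger$. Up to unitary equivalence these form a semiring $\cS$ under $\oplus$ and $\otimes$. It contains $\cG$ through $G\mapsto S_G=\operatorname{span}\{e_ge_{g'}^\dagger:g\simeq g'\}$. We write $T\leq S$ if there are matrices $E_i$ with $\sum_iE_i^\dagger E_i=I$ and $E_i^\dagger SE_j\subseteq T$ for all $i,j$. This preorder extends $\leq$ on $\cG$ and is compatible with both operations~\cite{LZ21}. Let $\cI_d=\C I_d$, the non-commutative graph of the noiseless quantum channel of dimension~$d$.

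Following Vrana, we call $s\geq1$ \emph{admissible} for $\phi\in\bX(\cG,\leq)$ if $\phi$ extends to a monotone semiring homomorphism $\cS\to\R_{\geq0}$ with value $2^s$ on $\cI_2$. We use the following results.

\begin{lemma}[{\cite[Section~3, Theorem~3.4 and Lemma~3.5]{Vra22}}]\label{lem:vrana}
Let $\phi\in\bX(\cG,\leq)$ and $s\geq1$. All sums below are finite.
\begin{enumerate}[label=\upshape(\roman*)]
\item The exponent $s$ is admissible if and only if $\bigoplus_dS_{H_d}\otimes\cI_d\leq\bigoplus_dS_{G_d}\otimes\cI_d$ always implies $\sum_d\phi(H_d)d^s\leq\sum_d\phi(G_d)d^s$.
\item If $s$ is admissible, then so is every larger exponent.
\item We have $S_H\leq\bigoplus_dS_{G_d}\otimes\cI_d$ if and only if there are a map $\pi:V(H)\to\bigsqcup_dV(G_d)$ and unit vectors $u_h$, with $u_h\in\C^d$ when $\pi(h)\in V(G_d)$, such that $h\not\simeq h'$ implies $\pi(h)\not\simeq\pi(h')$ or $u_h\perp u_{h'}$.
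\end{enumerate}
\end{lemma}

By (iii), $S_\Gamma\leq\cI_d$ whenever $\oxi(\Gamma)\leq d$. Also, if $S_H\leq\bigoplus_dS_{G_d}\otimes\cI_d$, then $h\mapsto(\pi(h),h)$ shows that
\begin{equation}\label{eq:shadow}
H\leq\bigsqcup_dG_d\boxtimes\Gamma'_d,\qquad\text{where }\Gamma'_d=\Gamma\bigl((u_h)_{\pi(h)\in V(G_d)}\bigr)\text{ and so }\oxi(\Gamma'_d)\leq d.
\end{equation}

\begin{theorem}\label{thm:exponent}
Let $\phi\in\bX(\cG,\leq)$ and $s\geq1$. Then $s$ is admissible for $\phi$ if and only if $\phi\leq\oxi^{\,s}$.
\end{theorem}
\begin{proof}
$(\Rightarrow)$ As in~\cite[Proposition~3.6]{Vra22}, apply Lemma~\ref{lem:vrana}(i) to $S_G\leq\cI_{\oxi(G)}$.

$(\Leftarrow)$ Let $e\in[1,s]$ be the least exponent with $\phi\leq\oxi^{\,e}$. By Lemma~\ref{lem:vrana}(ii) it suffices to show that $e$ is admissible. Fix $0<e'<e$ and choose a graph $\Gamma$ with $\phi(\Gamma)>k^{e'}$, where $k=\oxi(\Gamma)$. Then $k\geq2$, because $\phi$ and $\oxi$ agree on complete graphs. For $d\geq1$ set $\Gamma_d=\Gamma^{\boxtimes\lfloor\log_kd\rfloor}$. We have $\oxi(\Gamma_d)\leq d$ and $\phi(\Gamma_d)\geq(d/k)^{e'}$.

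Suppose that $T=\bigoplus_dS_{H_d}\otimes\cI_d$ and $S=\bigoplus_dS_{G_d}\otimes\cI_d$ satisfy $T\leq S$. The graph $H=\bigsqcup_dH_d\boxtimes\Gamma_d$ satisfies $S_H\leq T\leq S$. So~\eqref{eq:shadow} gives
\[
k^{-e'}\sum_d\phi(H_d)\,d^{e'}\leq\phi(H)\leq\sum_d\phi(G_d)\,d^e.
\]
Apply the same argument to $T^{\otimes n}\leq S^{\otimes n}$. Both sums are then replaced by their $n$-th powers, while the factor $k^{-e'}$ is unchanged. Taking $n$-th roots and letting $n\to\infty$ removes this factor. Letting $e'\to e$ now gives the condition in Lemma~\ref{lem:vrana}(i).
\end{proof}

Together with Lemma~\ref{lem:necessary} and Theorems~\ref{thm:main}, \ref{thm:sharp} and~\ref{thm:haemers}, in that order, this gives the following.

\begin{corollary}\hfill
\begin{enumerate}[label=\upshape(\roman*)]
\item Every element of $\bX(\cG,\leq_q)$ extends to non-commutative graphs with every exponent $s\geq1$.
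\item A homogeneous spectral point lies in $\bX(\cG,\leq_q)$ if and only if it extends with exponent $1$.
\item For every $s\geq1$, the set of admissible exponents of $\tau_s$ is $[s,\infty)$.
\item If $\F$ has positive characteristic, then $\cH_f^\F$ has no admissible exponent.
\end{enumerate}
\end{corollary}

\appendix
\section{Proof of Lemma~\ref{lem:hadamard}}\label{app}
\begin{proof}[Proof of Lemma~\ref{lem:hadamard}]
Put $\kappa=\epsilon/s$, $r=2/(2-\kappa)\in(1,2)$ and $L=\lceil s\rceil+1$. All constants below depend only on $s$ and $\epsilon$, and $n\geq8L$ is a multiple of $4$. Let $x$ be uniform in $\{\pm1\}^n$. Let $z$ be independent of $x$ and uniform among the vectors in $\{\pm1\}^n$ with coordinate sum zero. Then $x$ is orthogonal to the coordinatewise product $xz$.

For $f:\{\pm1\}^n\to\R$, the Fourier expansion gives
\[
\E[f(x)f(xz)]=\sum_{J\subseteq[n]}\lambda_{|J|}\,\hat f(J)^2,\qquad\lambda_j=\E[z_1\cdots z_j].
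\]
Comparing coefficients in $\prod_i(1+z_iX)=(1-X^2)^{n/2}$ shows that $\lambda_j=0$ for odd $j$, and that
\[
\lambda_{2i}=(-1)^i\binom{n/2}{i}\Big/\binom n{2i}=(-1)^i\prod_{l=0}^{i-1}\frac{2l+1}{n-2l-1}.
\]
In particular $\lambda_0=\lambda_n=1$ and $|\lambda_j|=|\lambda_{n-j}|$, and $|\lambda_j|$ is nonincreasing along the even $j\leq n/2$. So $|\lambda_j|\leq1/(n-1)$ for $0<j<n$, and $|\lambda_j|=O(n^{-L})$ for $2L\leq j\leq n-2L$.

Suppose that $f$ is supported on a set $U$ of density $\delta$. The hypercontractive inequality~\cite[Chapter~9]{OD14} states that $\sum_J(r-1)^{|J|}\hat f(J)^2\leq(\E|f|^r)^{2/r}$ for $1\leq r\leq2$. By H\"older's inequality the right-hand side is at most $\delta^{2/r-1}\,\E f^2=\delta^{1-\kappa}\,\E f^2$. Hence
\[
\sum_{|J|<2L}\hat f(J)^2\leq(r-1)^{-2L}\,\delta^{1-\kappa}\,\E f^2.
\]
Applying this to $x_1\cdots x_nf(x)$ gives the same bound for the sum over $|J|>n-2L$. Together with the bounds on $\lambda_j$ we obtain, for some constant $C$,
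\begin{equation}\label{eq:spectral}
\E[f(x)f(xz)]\geq(\E f)^2-\mu\,\E f^2,\qquad\mu=C\bigl(\delta^{1-\kappa}n^{-1}+n^{-L}\bigr).
\end{equation}

Now let $(P_x)$ be a projector representation of $\overline{\Omega_n}$, let $c$ be a unit vector, and put $y_x=\|P_xc\|^2\leq1$. Let $\eta=n^{\epsilon-1}$, and let $U=\{x:y_x\geq\eta\}$ have density $\delta$. Define $F(x)=P_xc/y_x$ for $x\in U$ and $F(x)=0$ otherwise. Then
\[
\langle F(x),F(xz)\rangle=0,\qquad\|\E F\|\geq\langle c,\E F\rangle=\delta,\qquad\E\|F\|^2\leq\delta/\eta.
\]
Summing~\eqref{eq:spectral} over the coordinates of $F$ gives $0\geq\delta^2-\mu\delta/\eta$. Therefore
\[
\delta\leq\mu/\eta\leq Cn^{-\epsilon}\delta^{1-\kappa}+Cn^{-s}.
\]
One of the last two terms is at least $\delta/2$, so $\delta^\kappa\leq2Cn^{-\epsilon}$ or $\delta\leq2Cn^{-s}$. As $\epsilon/\kappa=s$, both cases give $\delta=O(n^{-s})$. It follows that
\[
\E\,y_x^s\leq\eta^s+\delta\leq C'n^{-s(1-\epsilon)}
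\]
for a constant $C'$ that does not depend on $(P_x)$ or $c$. The constant weight $w(x)=2^{-n}n^{s(1-\epsilon)}/C'$ is thus feasible, and the lemma holds with $b=1/C'$.
\end{proof}

\end{document}
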